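\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\paid}{\mathrm{paid}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\FL}{\textsc{FacLoc}}
\DeclareMathOperator{\poly}{poly}

\title{Facility Location with Outliers Below the $n/k$ Barrier:\\
$k$-Machine Algorithms for Explicit Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives constant-factor approximation algorithms for \emph{Robust
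Facility Location} and \emph{Facility Location with Penalties} whose round
complexity in the $k$-machine model falls almost quadratically with $k$. The
input consists of $n$ facilities and $n$ clients, placed on the machines at
random, with an explicit metric and polynomially bounded integer costs. Each
client must learn whether it is served, and by which facility. Inamdar, Pai and
Pemmaraju (OPODIS 2018) gave $\Ot(n/k)$-round algorithms, with ratio $5+\eps$
for the robust problem, and left open whether this running time can be improved.
We show that it can. Up to polylogarithmic factors and additive terms, the
following bounds hold for both problems.
\begin{itemize}
\item \textbf{Upper bounds:} With high probability, a $4.84$-approximation can
be computed in $\Ot(n/k^{3/2})$ rounds and, for every integer $t\ge1$, a
$6.5t$-approximation can be computed in $\Ot(n/k^{2-1/t})$ rounds.
\item \textbf{Lower bound:} For $k\le\sqrt n$, any polynomially bounded
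approximation ratio requires $\tilde\Omega(n/k^2)$ rounds.
\end{itemize}
The main step is to sparsify the instance so that each machine has to follow only
a polynomially small (in $k$) fraction of the facilities.
\end{abstract}

\section{Introduction}

An instance of metric facility location (\FL) has a set $F$ of facilities with
opening costs $f_i$, a set $C$ of clients, and a metric $d$ on $F\cup C$. When
outliers are allowed, a solution opens a set $F'\subseteq F$, chooses a set
$C'\subseteq C$ of clients to serve, and assigns each $j\in C'$ to a facility
$\sigma(j)\in F'$. Charikar et al.~\cite{CKMN} introduced the following two
objectives.
\begin{description}
\item[Robust \FL:] Given an integer $p\le |C|$, minimize
$\sum_{i\in F'}f_i+\sum_{j\in C'}d(\sigma(j),j)$ subject to $|C'|\ge p$.
Ordinary \FL\ is the case $p=|C|$.
\item[\FL\ with Penalties:] Given a penalty $p_j$ for each client, minimize
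$\sum_{i\in F'}f_i+\sum_{j\in C'}d(\sigma(j),j)+\sum_{j\notin C'}p_j$.
\end{description}
We study these problems in the explicit metric setting of Inamdar, Pai and
Pemmaraju~\cite{IPP}. The following assumptions are in force throughout.
\begin{description}
\item[$k$-machine model~\cite{KNPR}:] We have $|F|=|C|=n$ and $2\le k\le n$
machines. Each facility and each client is hosted by an independently and
uniformly chosen machine. In a synchronous round, every machine may send $B$ bits
to every other machine, where $\log n\le B\le\poly(\log n)$.
\item[Explicit metric:] The host of facility $i$ knows $f_i$ and the distances
from $i$ to all clients. The host of client $j$ knows $p_j$ and the distances
from $j$ to all facilities. No other distances are given. These numbers are
integers in $[0,W]$ for a known $W=\poly(n)$, and identifiers have $O(\log n)$
bits.
\item[Output:] The host of a facility must know whether it is open. The host of
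a client $j$ must know whether $j$ is served and, if so, the facility
$\sigma(j)$. This need not be the nearest open facility, but the solution is
charged for the assignment that is actually output.
\end{description}
We write $\Ot(x)$ for $O((1+x)\poly(\log n))$ and $\tilde\Omega(x)$ for
$\Omega(x/\poly(\log n))$. The abbreviation \emph{whp} means with probability at
least $1-n^{-c}$, for any desired constant $c$.

Bandyapadhyay et al.~\cite{BIPP} gave an $\Ot(n/k)$-round $O(1)$-approximation
for \FL. Inamdar, Pai and Pemmaraju~\cite{IPP} obtained the same running time
with outliers, and their analysis gives ratios $5+\eps$ for Robust \FL\ and
$3+\eps$ for \FL\ with Penalties. These algorithms also apply to an implicit
metric, given by a weighted graph. An $\tilde\Omega(n/k)$ lower bound is known
when the metric is implicit and every open facility must learn all of its
clients~\cite{BIPP}. The closing question of~\cite{IPP} is whether the $n/k$
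barrier can be passed, even in the setting described above.

The difficulty is that a machine receives only $\Ot(k)$ bits per round. In
substantially fewer than $n/k$ rounds, it cannot learn most of the opening costs
or penalties. Later work on ruling sets does not remove this difficulty. The
constant-round $2$-ruling set algorithm of Cambus et al.~\cite{CKPU} speeds up
\FL\ in the Congested Clique and in linear-memory MPC, where a machine can
receive $n$ words per round. Konrad et al.~\cite{KPRR} compute ruling sets in
$o(n/k)$ rounds of the $k$-machine model, for graphs whose edges are known to
their endpoints. In the reduction from \FL, however, an edge depends on the
opening costs of both endpoints. Quadratic speedups are known for connectivity
and minimum spanning trees~\cite{PRS}, but we are not aware of an earlier
$O(1)$-approximation below the $n/k$ barrier for \FL\ with general opening costs,
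with or without outliers.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
In the $k$-machine model with an explicit metric, both Robust \FL\ and \FL\ with
Penalties have algorithms that whp compute
\begin{enumerate}
\item[(i)] a $4.84$-approximation in $\Ot(n/k^{3/2})$ rounds;
\item[(ii)] for any integer $t\ge1$, a $6.5t$-approximation in
$\Ot(n/k^{2-1/t})$ rounds.
\end{enumerate}
The hidden factors do not depend on $t$, and local computation takes polynomial
time.
\end{theorem}

For Robust \FL\ with an explicit metric, part (i) improves both the ratio and the
running time of~\cite{IPP}. For penalties, it improves the running time at the
price of a larger constant. By part (ii), for every fixed $\delta>0$ a constant
ratio is achievable in $\Ot(n/k^{2-\delta})$ rounds. In particular,
$n^{1/2+\delta}$ machines suffice for polylogarithmic time, where the earlier
bound needs $\tilde\Omega(n)$ machines. Taking $t=\lceil\log k/\log\log n\rceil$
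gives ratio $O(1+\log k/\log\log n)$ in $\Ot(n/k^2)$ rounds. The exponent $2$
cannot be exceeded.

\begin{theorem}\label{thm:lower}
Let $n$ be even and sufficiently large, $2\le k\le\sqrt n$, and
$1\le\rho\le\poly(n)$. For either problem, with an explicit metric and the output
requirement above, computing a $\rho$-approximation with probability at least
$2/3$ takes $\Omega(n/(Bk^2))$ rounds, already for $W=\lfloor\rho n\rfloor+1$.
\end{theorem}

Our algorithms first compute a \emph{skeleton}. This is a bipartite graph on
$F\cup C$ in which every facility has a few substitutes of similar cost, and in
which the clients of any one machine have few neighbors altogether. A skeleton
may have many edges. A facility adjacent to all clients is cheap to handle,
because each machine combines the data of its clients before sending anything. We
then run a greedy algorithm that communicates only along the skeleton.

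The skeleton for part (ii) adapts the bunches of Thorup and Zwick~\cite{TZ}. We
stop their sampling hierarchy early, which turns the usual overhead $n^{1/t}$
into $k^{1/t}$. The skeleton for part (i) comes from a different construction
with smaller stretch. The greedy algorithm is a variant of the
$1.61$-approximation of Jain et al.~\cite{JMMSV}, and we use the bound on their
factor-revealing program as a black box. The treatment of penalties by client
multiplicities is due to Byrka and Lewandowski~\cite{BL}, and guessing the
largest opening cost is due to~\cite{CKMN}. We open facilities in parallel by
degree reduction, in the style of the set cover algorithm of Berger, Rompel and
Shor~\cite{BRS}. For earlier parallel and distributed greedy algorithms for \FL,
see~\cite{BT,BDKKP}.

\section{Greedy Algorithms for Facility Location with Outliers}\label{sec:greedy}

This section does not refer to machines. Fix a sufficiently small rational
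constant $\eps\in(0,1/4]$ and write $x^+=\max\{x,0\}$. The \emph{class} of a
facility $i$ is $\lfloor\log_{1+\eps}f_i\rfloor$ if $f_i>0$, and $-1$ otherwise.
There are $O(\log n)$ classes.

\begin{definition}[$(\mu,\lambda)$-skeleton]
A bipartite graph $G$ between $F$ and $C$ is a \emph{$(\mu,\lambda)$-skeleton} if
every facility $i$ has a set $R_i$ of at most $\mu$ facilities of its own class,
called its \emph{substitutes}, such that every client $j$ has a neighbor
$i'\in R_i$ with $d(i',j)\le\lambda\, d(i,j)$.
\end{definition}

Algorithm~\ref{alg:greedy} is the common core for both problems. For Robust \FL\
we put $p_j=\infty$. A clock $\tau$ starts at $\tau_0=\eps/n$ and grows by
factors of $1+\eps$ up to $\tau_{\max}$, its first value above $2W$. Client $j$
keeps a current open facility $\sigma(j)$ at distance $D_j$, and initially
$D_j=\infty$. Its \emph{budget} is $b_j=\min\{\tau,D_j,p_j\}$, and it
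\emph{offers} $(b_j-d(i,j))^+$ to each neighbor $i$ in $G$.

A facility $i$ is \emph{eligible} if its offers sum to more than $f_i$. Given a
set $I$ of closed facilities, a client is a \emph{sponsor} of $i\in I$ if $i$ is
the only member of $I$ to which it makes a positive offer. We call $I$ a
\emph{batch} if every $i\in I$ is offered at least $(1-\eps)f_i$ by its sponsors.

\begin{algorithm}[ht]
\caption{\textsc{SkeletonGreedy}$(G)$}\label{alg:greedy}
\For{$\tau=\tau_0,\ (1+\eps)\tau_0,\ \ldots,\ \tau_{\max}$}{
  \tcc{Opening Phase:}
  \While{some facility is eligible}{
    Choose a batch and open its facilities in order of identifier. When $i$
    opens, every neighbor $j$ with $d(i,j)<D_j$ switches to $i$\;
  }
  \tcc{Relay Phase:}
  Every facility $i$, open or closed, finds a neighbor $j$ minimizing
  $D_j+d(i,j)$. If this value is finite, $i$ announces $\sigma(j)$ to all of its
  neighbors\;
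  Every client moves to the nearest among its current facility and those
  announced to it\;
}
\end{algorithm}

An open facility receives no positive offers, so eligible facilities are closed,
and any one of them forms a batch. The analysis holds for any choice of batches.
The Relay Phase lets clients reach facilities to which they are not adjacent, and
this makes the triangle inequality available in the analysis.

\subsection{Analysis of the Algorithm}

An \emph{event} is an increase of $\tau$, the opening of one facility, or a Relay
Phase. Client $j$ is \emph{connected} when $D_j\le\tau$. Since $D_j$ never
increases, it then stays connected. Let $\alpha_j$ be the value of $\tau$ when
$j$ becomes connected, or $(1+\eps)\tau_{\max}$ if this never happens. Put
$u_j=\min\{\alpha_j,p_j\}$. When a facility opens, each of its sponsors
\emph{pays} its offer. Let $\paid_j$ be the total paid by $j$ so far.

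\begin{claim}\label{cl:pay}
After every event, the open facilities cost at most
$(1-\eps)^{-1}\sum_j\paid_j$, only connected clients have paid anything, and
$\paid_j+b_j\le u_j$ for every client $j$.
\end{claim}
\begin{proof}
Opening a facility to which $j$ makes no positive offer leaves $b_j$ unchanged.
Hence the offers of the sponsors of $i$ do not change while earlier members of
the batch open. This gives the first statement. When $j$ pays for $i$, its budget
falls to $d(i,j)$, that is, by exactly the payment. Afterwards
$D_j=d(i,j)<\tau$, which gives the second statement.

Up to the start of iteration $\tau=\alpha_j$, client $j$ has paid nothing and
$b_j\le u_j$. From then on $b_j$ never increases, because $\tau$ is fixed within
that iteration and $D_j\le\tau$ after it. Every payment is matched by an equal
decrease of $b_j$, so the third statement follows.
\end{proof}

We need the following bound on the factor-revealing program of Jain et al.

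\begin{lemma}[{\cite[Section 5]{JMMSV}}]\label{lem:jms}
Let $f$, $d_1,\ldots,d_m$, $a_1\le\cdots\le a_m$ and $r_{j,l}$
$(1\le j<l\le m)$ be nonnegative reals such that
\begin{enumerate}
\item[(a)] $r_{j,l}\ge r_{j,l+1}$ for $j<l<m$;
\item[(b)] $a_l\le r_{j,l}+d_j+d_l$ for $j<l$;
\item[(c)] $\sum_{j<l}(r_{j,l}-d_j)^++\sum_{j\ge l}(a_l-d_j)^+\le f$ for all $l$.
\end{enumerate}
Then $\sum_j a_j\le1.61\,(f+\sum_jd_j)$.
\end{lemma}

Let $\beta=1.61(1+\eps)^2$.

\begin{lemma}\label{lem:star}
For every facility $i$ and every set $S$ of neighbors of $i$,
\[
\sum_{j\in S}u_j\le\beta\Bigl(f_i+\sum_{j\in S}d(i,j)\Bigr)+|S|\tau_0 .
\]
\end{lemma}
\begin{proof}
Write $d_j=d(i,j)$ and $\theta_j=\alpha_j/(1+\eps)$, so that
$u_j\le(1+\eps)\min\{\theta_j,p_j\}$. If $\alpha_j=\tau_0$ then $u_j\le\tau_0$.
If $\min\{\theta_j,p_j\}\le d_j$ then $u_j\le\beta d_j$. We may therefore delete
both kinds of clients from $S$.

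For each remaining client $l$, there is an iteration with $\tau=\theta_l$, and
$l$ is still unconnected at its end. Let $D_j^l$ be the value of $D_j$ between
the two phases of that iteration. At that moment $i$ is not eligible, so
\begin{equation}\label{eq:offers}
\sum_{j\in S}\bigl(\min\{\theta_l,D_j^l,p_j\}-d_j\bigr)^+\le f_i .
\end{equation}
By the triangle inequality, the announcement of $i$ in the following Relay Phase
ensures $D_l\le D_j^l+d_j+d_l$ for all $j\in S$. Since $l$ remains unconnected,
\begin{equation}\label{eq:relay}
\theta_l<D_j^l+d_j+d_l\qquad\text{for all }j\in S.
\end{equation}

As in~\cite{BL}, let $z_j=(\min\{\theta_j,p_j\}-d_j)/(\theta_j-d_j)\in(0,1]$. The
concave function $x\mapsto\min\{x,p_j\}-d_j$ agrees with $z_j(x-d_j)$ at $x=d_j$
and at $x=\theta_j$. Hence
\begin{equation}\label{eq:chord}
z_j(x-d_j)^+\le(\min\{x,p_j\}-d_j)^+\qquad\text{for all }x\le\theta_j .
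\end{equation}
The $z_j$ are rational, so there is a positive integer $Q$ for which all $Qz_j$
are integers. List $Qz_j$ copies of each client $j$, in non-decreasing order of
$\alpha_j$. A copy inherits all the data of its client. For positions $j<l$ in
this list, set
\[
a_l=\frac{\theta_l}{1+\eps},\qquad
r_{j,l}=\frac{\min\{\alpha_j,D_j^l\}}{1+\eps},\qquad f=Qf_i ,
\]
with $a_1$ defined in the same way. We verify the conditions of
Lemma~\ref{lem:jms}.
\begin{itemize}
\item \textbf{Condition (a)} holds because $D_j$ never increases.
\item \textbf{Condition (b).} If $D_j^l\le\theta_l$, then $j$ is connected at the
moment that defines $D_j^l$, so $D_j^l\le\alpha_j$. Dividing \eqref{eq:relay} by
$1+\eps$ gives (b). Otherwise $j$ is unconnected at that moment. Then both
$\alpha_j$ and $D_j^l$ are at least $\theta_l$, and $r_{j,l}\ge a_l$.
\item \textbf{Condition (c).} Let $x_j=r_{j,l}$ for $j<l$ and $x_j=a_l$ for
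$j\ge l$. In both cases $x_j\le\min\{\theta_j,\theta_l,D_j^l\}$. For $j<l$ this
uses $\theta_j\le\theta_l$. For $j\ge l$ it uses $\theta_j\ge\theta_l$, and also
$D_j^l>\theta_l$, which holds because $\alpha_j>\theta_l$. By \eqref{eq:chord},
the copies of one client together contribute at most $Q$ times the term of that
client in \eqref{eq:offers}. The total is at most $Qf_i$.
\end{itemize}
With $\gamma=1.61(1+\eps)$, Lemma~\ref{lem:jms} gives
$\sum_{j\in S}z_j\theta_j\le\gamma(f_i+\sum_{j\in S}z_jd_j)$. Therefore
\begin{align*}
\sum_{j\in S}\min\{\theta_j,p_j\}
&=\sum_{j\in S}d_j+\sum_{j\in S}z_j(\theta_j-d_j)\\
&\le\sum_{j\in S}d_j+\gamma f_i+(\gamma-1)\sum_{j\in S}z_jd_j
\le\gamma\Bigl(f_i+\sum_{j\in S}d_j\Bigr).
\end{align*}
Multiplying by $1+\eps$ completes the proof.
\end{proof}

Fix an optimal solution $(F^*,C^*,\sigma^*)$. Let $\Phi$ be its opening cost,
$\Psi$ its connection cost and $\OPT$ its total cost.

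\begin{corollary}\label{cor:sum}
Suppose that Algorithm~\ref{alg:greedy} is run on a $(\mu,\lambda)$-skeleton,
possibly after deleting some classes that contain no facility of $F^*$. Then
\[
\sum_{j\in C^*}u_j\le\beta\bigl((1+\eps)\mu\Phi+\lambda\Psi\bigr)+\eps .
\]
\end{corollary}
\begin{proof}
For each $i\in F^*$, partition the clients assigned to $i$ among the substitutes
of $i$, giving each client $j$ to a neighbor $i'\in R_i$ with
$d(i',j)\le\lambda d(i,j)$. There are at most $\mu$ substitutes, none has been
deleted, and each costs at most $(1+\eps)f_i$. Apply Lemma~\ref{lem:star} to
every part and add, using $n\tau_0=\eps$.
\end{proof}

\subsection{Robust Facility Location}

If $p=0$, the empty solution is optimal. Otherwise we use
Algorithm~\ref{alg:robust}.

\begin{algorithm}[ht]
\caption{\textsc{RobustGreedy}$(G,p)$}\label{alg:robust}
\For{each class $\kappa$}{
  Run \textsc{SkeletonGreedy} on $G$ without the facilities of class above
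  $\kappa$\;
  \tcc{Outlier Determination Phase:}
  \If{at least $p$ clients became connected}{
    Let $C'$ be the first $p$ clients to become connected, with ties broken by
    identifier, and let $e$ be the event that connected the last of them\;
    Record the solution that serves $C'$ using the open facilities and the
    assignment as they were just after $e$\;
  }
}
\Return a cheapest recorded solution\;
\end{algorithm}

\begin{theorem}\label{thm:robust}
On a $(\mu,\lambda)$-skeleton, Algorithm~\ref{alg:robust} serves exactly $p$
clients at cost at most $(1+O(\eps))\max\{1.61\mu+1,\,1.61\lambda\}\cdot\OPT$.
\end{theorem}
\begin{proof}
Consider the run in which $\kappa$ is the highest class that meets $F^*$. In this
run every client $j$ has a neighbor $i$, namely a substitute of any facility of
$F^*$. If $j$ were unconnected after the last Opening Phase, it would offer
$\tau_{\max}-d(i,j)>W\ge f_i$, and $i$ would be eligible. So all clients become
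connected and a solution is recorded.

Every client connected before $e$ lies in $C'$. By Claim~\ref{cl:pay}, the
facilities opened before $e$ cost at most $(1-\eps)^{-1}\sum_{j\in C'}\paid_j$.
The event $e$ opens at most one facility. Its class is at most $\kappa$, so it
costs at most $(1+\eps)\Phi$. Just after $e$, each $j\in C'$ has $D_j=b_j$, and
hence $\paid_j+D_j\le u_j=\alpha_j$. The recorded solution therefore costs at
most
\[
\frac1{1-\eps}\sum_{j\in C'}\alpha_j+(1+\eps)\Phi
\;\le\;\frac1{1-\eps}\sum_{j\in C^*}\alpha_j+(1+\eps)\Phi ,
\]
because $C'$ has the $p$ smallest values $\alpha_j$ and $|C^*|\ge p$.
Corollary~\ref{cor:sum} gives the stated bound plus an additive term of at most
$2\eps$. If $\OPT\ge1$, this term is absorbed in the factor $1+O(\eps)$. If
$\OPT=0$, the cost is an integer at most $2\eps<1$, so it is $0$.
\end{proof}

\subsection{Facility Location with Penalties}

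Run Algorithm~\ref{alg:greedy} once, keep all open facilities, and serve client
$j$ if and only if $D_j\le p_j$ at the end.

\begin{theorem}\label{thm:penalty}
On a $(\mu,\lambda)$-skeleton, this solution has cost at most
$(1+O(\eps))\cdot1.61\max\{\mu,\lambda\}\cdot\OPT$.
\end{theorem}
\begin{proof}
Since $\tau_{\max}>p_j$, the final budget of $j$ is $\min\{D_j,p_j\}$, which is
what the solution pays for $j$. By Claim~\ref{cl:pay}, the total cost is at most
$(1-\eps)^{-1}\sum_{j\in C}u_j$. Use Corollary~\ref{cor:sum} for the clients in
$C^*$, and $u_j\le p_j$ for the others. The additive term is removed as in the
proof of Theorem~\ref{thm:robust}.
\end{proof}

\section{Distributed Facility Location with Outliers: Explicit Metric}

To \emph{compute} a skeleton means that the host of each client learns the
neighbors of that client. The \emph{width} of a skeleton is the largest number of
distinct facilities adjacent to the clients of a single machine. We construct two
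skeletons of small width, and then show that the width determines the running
time of the algorithms of Section~\ref{sec:greedy}.

\subsection{Communication Primitives}

By the Chernoff bound, whp each machine hosts $O((n/k)\log n)$ facilities and
clients. We use $q$-wise independent hash functions with $q=\Theta(\log n)$. One
machine can choose such a function and send its $O(\log^2n)$-bit description to
all others in $O(\log n)$ rounds.

Let $Y$ be a sum of $q$-wise independent indicators, where $q\ge4$ is even.
Bellare and Rompel~\cite{BR} show that
$\Pr[|Y-\mathbb EY|\ge A]\le8\bigl((q\,\mathbb EY+q^2)/A^2\bigr)^{q/2}$ for
$A>0$. Taking $A=\mathbb EY+4q$ and $A=\mathbb EY$ shows that whp
\begin{equation}\label{eq:tail}
Y\le2\,\mathbb EY+4q,\qquad\text{and}\qquad Y>0\ \text{ if }\ \mathbb EY\ge8q .
\end{equation}

\begin{lemma}\label{lem:prim}
Let $L\le\poly(n)$, and let all messages, keys and values have $O(\log n)$ bits.
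Each of the following tasks takes $\Ot(L/k)$ rounds whp.
\begin{description}
\item[Routing:] Deliver a set of messages, where each machine is the source and
the destination of at most $L$ of them.
\item[Broadcast:] Make a total of at most $L$ messages known to all machines.
\item[Aggregation:] Each machine holds key--value pairs with at most $L$ distinct
keys. For each of these keys, it must learn the sum (or the minimum) of the values
with that key over all machines.
\end{description}
\end{lemma}
\begin{proof}
For routing and broadcast, send each message to an independently chosen random
machine, which forwards it to its destination or to everyone. In both steps a
link carries at most $L/k$ messages in expectation, and $O(L/k+\log n)$ whp.

For aggregation, each machine first combines its own values with equal keys. It
sends the result for key $x$ to machine $g(x)$, where $g$ is a fresh hash
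function. That machine combines what it receives and replies to the senders. A
link carries each key at most once, so \eqref{eq:tail} bounds its load by
$O(L/k+\log n)$.
\end{proof}

A machine can also use aggregation to \emph{look up} a key, by contributing a
neutral value for it.

\subsection{Skeleton Computation}

\begin{lemma}\label{lem:three}
Whp, a $(2,3)$-skeleton of width $\Ot(n/\sqrt k)$ can be computed in
$\Ot(n/k^{3/2})$ rounds.
\end{lemma}
\begin{proof}
\textbf{Construction.} Each facility becomes a \emph{hub} independently with
probability $1/\sqrt k$. Client $j$ \emph{wants} facility $i$ if $i$ is strictly
closer to $j$ than every hub in the class of $i$. Facility $i$ orders the clients
by distance, with ties broken by identifier. Let $w_i$ be the length of the
longest prefix of this order in which all clients want $i$. Call $i$
\emph{public} if it is a hub or if $w_i\ge k$. A public facility is adjacent to
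all clients. Any other facility $i$ is adjacent to its first $w_i$ clients.

\textbf{Substitutes.} If $i$ is public, take $R_i=\{i\}$. Otherwise $w_i<k\le n$,
and the client $j_0$ in position $w_i+1$ does not want $i$. Hence some hub $h$ in
the class of $i$ has $d(h,j_0)\le d(i,j_0)$. Take $R_i=\{i,h\}$. A client $j$
that is not adjacent to $i$ has $d(i,j)\ge d(i,j_0)$. It is adjacent to $h$, and
\[
d(h,j)\le d(h,j_0)+d(j_0,i)+d(i,j)\le3\,d(i,j).
\]

\textbf{Width.} Order the facilities of one class by distance from $j$. Those
that $j$ wants precede the first hub, so whp there are $O(\sqrt k\log n)$ of
them. Thus each client wants $\Ot(\sqrt k)$ facilities, and
$\sum_iw_i=\Ot(n\sqrt k)$. It follows that $\Ot(n/\sqrt k)$ facilities have
$w_i\ge k$. Whp the number of hubs obeys the same bound. Every non-public neighbor
of a client is wanted by it, so the clients of one machine have
$\Ot((n/k)\sqrt k)$ non-public neighbors.

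\textbf{Rounds.} Broadcast the hubs and their classes. The host of $j$ can now
compute the distance from $j$ to the nearest hub of each class $\kappa$. It
stores this distance and its own name under the key $(j,\kappa)$. By looking up
this key, a facility of class $\kappa$ learns whether $j$ wants it and where $j$
is hosted.

In step $s=0,1,\ldots,\lceil\log_2k\rceil$, each facility looks up its first
$\min\{2^s,k\}$ clients, unless it has already found one that does not want it.
Facility $i$ thereby learns $\min\{w_i,k\}$, using at most $2\min\{w_i,k\}+1$
lookups per step. The values $w_i$ depend only on the instance and the hubs, and
so are independent of the placement. Given the hubs, the sum of $\min\{w_i,k\}$
over the facilities of one machine is a sum of independent terms in $[0,k]$ with
mean $\Ot(n/\sqrt k)$. By the Chernoff bound it is $\Ot(n/\sqrt k+k)$ whp. Each
step is therefore an aggregation with $L=\Ot(n/\sqrt k+k)$.

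Finally, broadcast the public facilities, and route a message from every other
facility to each of its neighbors. The same value of $L$ suffices for both tasks.
By Lemma~\ref{lem:prim}, the total time is $\Ot(L/k)=\Ot(n/k^{3/2})$.
\end{proof}

\begin{lemma}\label{lem:general}
For every integer $1\le t\le\log_2k$, whp a $(t,4t-1)$-skeleton of width
$\Ot(n/k^{1-1/t})$ can be computed in $\Ot(n/k^{2-1/t})$ rounds.
\end{lemma}
\begin{proof}
\textbf{Construction.} Let $X=k^{1/t}$. The machines share a hash function $g$
from identifiers to $\{0,\ldots,P-1\}$, where $k\le P\le\poly(n)$. For $0\le s<t$
let $H_s=\{i\in F:g(i)<P/X^s\}$, and let $H_t=\emptyset$. Then $H_0=F$, and for
$s<t$ a facility lies in $H_s$ with probability between $X^{-s}$ and $2X^{-s}$.
With $d(\cdot,\emptyset)=\infty$, the \emph{bunch} of client $j$ is
\[
N(j)=\bigcup_{s=0}^{t-1}\{h\in H_s: d(h,j)<d(j,H_{s+1})\}.
\]
The host of $j$ can compute $N(j)$ without further communication.

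Let $\nu(i)$ be a client nearest to facility $i$. Call $i$ a \emph{candidate} at
$h$ if $h\in N(\nu(i))$, and in that case put
\[
\hat d(i,h)=d(i,\nu(i))+d(\nu(i),h)\ge d(i,h).
\]
Let $\rep(h,\kappa)$ be the candidate at $h$ of class $\kappa$ that minimizes
$\hat d(\cdot,h)$, with ties broken by identifier. It is undefined if there is no
such candidate. Client $j$ is adjacent to every defined $\rep(h,\kappa)$ with
$h\in N(j)$.

\textbf{Substitutes.} Fix a facility $i$ of class $\kappa$. Let
$\delta_s=d(i,H_s)$, and let $h_s\in H_s$ attain this distance when
$H_s\neq\emptyset$. Let $R_i$ consist of those facilities $\rep(h_s,\kappa)$,
$0\le s<t$, that are defined. Then $|R_i|\le t$.

Consider a client $j$ and put $r=d(i,j)$. Since $\delta_0=0$ and
$\delta_t=\infty$, there is a least $s\le t-1$ with $\delta_{s+1}>\delta_s+2r$.
By minimality, $\delta_s\le2sr$. Each $j'\in\{j,\nu(i)\}$ is within distance $r$
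of $i$, so
\[
d(h_s,j')\le\delta_s+r<\delta_{s+1}-r\le d(j',H_{s+1}).
\]
Thus $h_s$ lies in both $N(j)$ and $N(\nu(i))$. In particular, $i$ is a candidate
at $h_s$, with $\hat d(i,h_s)\le\delta_s+2r$. So $i'=\rep(h_s,\kappa)$ is
defined, lies in $R_i$, and is adjacent to $j$. Moreover,
\[
d(i',j)\le\hat d(i',h_s)+d(h_s,j)\le(\delta_s+2r)+(\delta_s+r)\le(4t-1)r .
\]

\textbf{Width.} Fix a client $j$ and a level $s\le t-2$. Let $A$ consist of the
$\min\{n,\lceil8qX^{s+1}\rceil\}$ facilities nearest to $j$. By \eqref{eq:tail},
whp either $A=F$ or $A$ meets $H_{s+1}$. In both cases the level-$s$ part of
$N(j)$ lies in $A\cap H_s$, which has size $O(X\log n)$ whp, again by
\eqref{eq:tail}.

The last level of every bunch is the same set $H_{t-1}$. Whp its size is
$O(n/X^{t-1}+\log n)=O(nX/k+\log n)$. Hence the union of the bunches of the
clients on one machine has size at most
\[
O\bigl((n/k)\log n\bigr)\cdot t\cdot O(X\log n)+|H_{t-1}|=\Ot(nX/k).
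\]
Each member of this union contributes at most one neighbor per class, so the
width is $\Ot(nX/k)$.

\textbf{Rounds.} Two aggregations that compute minima suffice. In the first,
facility $i$ of class $\kappa$ contributes the pair $(d(i,\nu(i)),i)$ under the
key $(\nu(i),\kappa)$, and the host of each client $j$ looks up all keys
$(j,\kappa)$. In the second, for every $h\in N(j)$ and every class $\kappa$, the
host of $j$ contributes $(d(i,j)+d(j,h),i)$ under the key $(h,\kappa)$, where $i$
is the facility returned for $(j,\kappa)$. If no facility was returned, it
contributes a neutral value. The result for $(h,\kappa)$ identifies
$\rep(h,\kappa)$. Each machine has $\Ot(nX/k)$ distinct keys, so
Lemma~\ref{lem:prim} gives $\Ot(nX/k^2)$ rounds.
\end{proof}

\subsection{Opening Phase}

It remains to choose the batches so that an Opening Phase ends quickly. A
\emph{step} of Algorithm~\ref{alg:open} is one pass through its inner loop, and
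$c$ is a sufficiently large constant.

\begin{algorithm}[ht]
\caption{\textsc{ParallelOpening}}\label{alg:open}
\For{$\Delta=2^{\lceil\log_2n\rceil},\ldots,4,2,1$}{
  \For{$\lceil c\log n/\eps\rceil$ steps}{
    Mark each eligible facility independently with probability
    $\eta=\eps/(2\Delta)$\;
    Call a client \emph{exclusive} if it makes a positive offer to exactly one
    marked facility\;
    Open every marked facility $i$ that is offered at least $(1-\eps)f_i$ by
    exclusive clients, and update the clients as in Algorithm~\ref{alg:greedy}\;
  }
}
\end{algorithm}

\begin{lemma}\label{lem:open}
Every step of Algorithm~\ref{alg:open} opens a (possibly empty) batch, and whp no
facility is eligible at the end.
\end{lemma}
\begin{proof}
An exclusive client with a positive offer to an opened facility is a sponsor of
that facility. This proves the first statement.

Let $\deg(j)$ be the number of eligible facilities to which $j$ makes a positive
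offer. Budgets do not increase during an Opening Phase. Hence offers and degrees
do not increase, and no facility becomes eligible. We show by induction that whp
all degrees are at most $\Delta$ when stage $\Delta$ begins, and at most
$\Delta/2$ when it ends. Initially all degrees are at most $n$.

Consider a step of stage $\Delta$ and an eligible facility $i$ with total offer
$U>f_i$. Condition on $i$ being marked. A client with a positive offer to $i$
fails to be exclusive with probability at most $\Delta\eta=\eps/2$. By Markov's
inequality, with probability at least $1/2$ the non-exclusive clients account for
at most $\eps U$ of the total offer, and then $i$ opens. So $i$ opens with
probability at least $\eta/2$.

Now suppose that $\deg(j)>\Delta/2$. Among the facilities counted by $\deg(j)$,
take the $y=\lceil\Delta/2\rceil$ nearest to $j$. We have
$\eps/4\le y\eta\le\eps/2$. Two given facilities are both marked with probability
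$\eta^2$. By inclusion--exclusion, at least one of the $y$ facilities opens with
probability at least
\[
\frac{y\eta}2-\binom y2\eta^2\ge\frac{y\eta}2(1-y\eta)\ge\frac\eps{16}.
\]
If one of them opens, $j$ afterwards makes positive offers only to facilities
strictly closer than that one, so $\deg(j)\le y-1\le\Delta/2$. This holds in
every step, whatever the history. Hence whp all degrees are at most $\Delta/2$ at
the end of the stage.

After the stage $\Delta=1$ all degrees are $0$. An eligible facility receives
some positive offer, so none remains.
\end{proof}

\subsection{The \texorpdfstring{$k$}{k}-Machine Algorithm}

\begin{lemma}\label{lem:impl}
Once a skeleton of width at most $L\ge n/k$ has been computed, the algorithms of
Theorems~\ref{thm:robust} and~\ref{thm:penalty} can be run whp in $\Ot(L/k)$
rounds.
\end{lemma}
\begin{proof}
Use facility identifiers as keys. A machine participates in the keys of the
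facilities that it hosts and of those adjacent to its clients, which makes
$\Ot(L)$ keys. In $\Ot(L/k)$ rounds, therefore, every facility can learn a sum or
a minimum over its neighbors, or send one value to all of them. In particular,
clients can learn the classes of their neighbors. All numbers have $O(\log n)$
bits, since $\eps$ is a fixed rational and $\tau$ takes $O(\log n)$ values.

A step of Algorithm~\ref{alg:open} needs four such operations: summing the
offers, announcing the marks, summing the exclusive offers, and announcing the
openings. A Relay Phase needs one, which finds the minimum of the pairs
$(D_j+d(i,j),\sigma(j))$. Because the metric is explicit, a client knows its
distance to any facility announced to it. By Lemma~\ref{lem:open}, a run of
Algorithm~\ref{alg:greedy} uses $O(\log^3n)$ aggregations. This settles the
penalty problem.

Algorithm~\ref{alg:robust} makes $O(\log n)$ runs. Give each event an
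$O(\log n)$-bit timestamp, consisting of its position in the schedule of steps
and phases followed, for an opening, by the identifier of the facility. Each
client knows the full history of its own assignment, and each open facility knows
when it opened. The $p$-th smallest pair (connection timestamp, client
identifier) is found by binary search, using $O(\log n)$ global sums. All hosts
can then read off their part of the recorded solution. One more global sum gives
its cost. A global sum is an aggregation with a single key.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), use the $(2,3)$-skeleton of Lemma~\ref{lem:three}. By
Theorems~\ref{thm:robust} and~\ref{thm:penalty}, the ratio is at most
$(1+O(\eps))\max\{4.22,\,4.83\}$, which is at most $4.84$ for small enough
$\eps$.

For (ii) we may assume $t\le\log_2k$, since $t=\lfloor\log_2k\rfloor$ already
gives $k^{1/t}\le4$. Use the $(t,4t-1)$-skeleton of Lemma~\ref{lem:general}. The
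ratio is at most
\[
(1+O(\eps))\max\{1.61t+1,\ 1.61(4t-1)\}\le(1+O(\eps))\cdot6.44t,
\]
which is at most $6.5t$ for a small $\eps$ independent of $t$.

In both cases the running time follows from Lemma~\ref{lem:impl}.
\end{proof}

\section{A Lower Bound}

We count the bits that one machine has to receive, a standard method in this
model~\cite{KNPR}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Form $n/2$ groups, each with two facilities and two clients. Distinct points are
at distance $1$ if they are in the same group, and at distance
$W=\lfloor\rho n\rfloor+1$ otherwise. In each group, an independent fair bit
selects one facility to have cost $0$, and the other has cost $W$. Let $p=n$, or
let all penalties equal $W$. Then $\OPT=n$. A $\rho$-approximation costs less
than $W$, so it assigns every client to the free facility of its group.

Call a group \emph{exposed} if machine $1$ hosts its first client and neither of
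its facilities. Groups are exposed independently, each with probability
$\frac1k(1-\frac1k)^2\ge\frac1{4k}$. Since $n/k\ge\sqrt n$, the Chernoff bound
shows that with probability $1-o(1)$ the number $N$ of exposed groups is at least
$n/(16k)$.

Fix such a placement, all random choices of the algorithm, and the bits of the
groups that are not exposed. This fixes the input of machine $1$, because the
distances do not depend on the bits. In $T$ rounds, machine $1$ can receive at
most $2^{(B+1)kT}$ different message sequences, and so it has at most that many
possible outputs. A correct output determines the $N$ bits of the exposed groups.
The overall success probability is therefore at most
$o(1)+2^{(B+1)kT-n/(16k)}$. For this to reach $2/3$, we need
$(B+1)kT\ge n/(16k)-1$.
\end{proof}

\section{Conclusion and Open Questions}

With an explicit metric, both outlier problems have constant-factor
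approximations in $\Ot(n/k^{2-\delta})$ rounds for every fixed $\delta>0$, and
$\tilde\Omega(n/k^2)$ rounds are necessary. Our ratio grows as $1/\delta$. We do
not know whether an absolute constant is achievable in $\Ot(n/k^2)$ rounds. We
also do not know the smallest ratio achievable in $\Ot(n/k^{1+\delta})$ rounds
for some $\delta>0$. Sequential algorithms reach ratios below $1.52$ for both
problems~\cite{BL,Luo}.

The skeleton constructions and the Relay Phase rely on each client knowing its
distance to every facility. Our results therefore leave the implicit metric
bounds of~\cite{IPP} unchanged. Can the $n/k$ barrier be passed for general
implicit metrics, when clients need to learn only their own facility?

\end{document}
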